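# Steering Neural Networks through the Order of Training Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm-dependent generalization bounds rest on the idea that training can reach only a small part of the hypothesis class. We determine this part when the training set and the initialization are fixed and only the sampling schedule varies. For two-layer leaky ReLU networks with unit-norm inputs, the answer is a dichotomy that holds at every width. If the data are linearly separable, stochastic gradient flow misses an open set of the weights allowed by its conservation laws. Otherwise, with a small constant step size, both the flow and SGD can be steered arbitrarily close to all of these weights. Under the usual fan-in initialization, this gives every function that a wide network can represent. No input or label is modified, and four examples can suffice. At small output scale, steering takes polynomially many steps, and all targets are reached by permuting one fixed multiset of examples. Consequently, the loss path kernel machines generated by a single training set can be as rich as the entire architecture.

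## 1 Introduction

An overparameterized neural network (NN) can represent many functions that fit its training data and fail on new data. A common explanation of its success is that gradient methods have a much smaller *effective domain*. Chen et al. [1] gave this idea a concrete form. They expressed the loss of a trained NN as a kernel machine with the *loss path kernel*, and bounded the complexity of the class of machines that training can produce. Their stochastic bound fixes the mini-batch indices in advance. To cover arbitrary sampling strategies, they proposed letting the indices range over all possibilities. How large is the resulting class?

There are two reasons to expect it to be small. First, for a fixed kernel and $n$ examples, every schedule produces a linear combination of the same $n$ functions. Second, a schedule can only descend. If the tangent kernel matrix is nonsingular, no nontrivial nonnegative combination of the $n$ gradients vanishes. The usual Lie bracket argument for controllability needs reversible steps, so it does not apply.

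We show that the class is nevertheless as large as possible, unless the data are linearly separable. Repeating a single example makes the NN linear on its training set. In that state the examples contradict each other, even if the NN could otherwise fit them all, and every step can be undone. Our contributions are:

- In Sec. 4, we prove that the schedule has complete control of a two-layer leaky ReLU NN if and only if the training set is not linearly separable.
- In Sec. 5, we show that polynomially many steps suffice at small output scale. The number of visits to each example can be fixed before the initialization and the target are known.
- In Sec. 6, we derive consequences for generalization bounds, data ordering attacks, and implicit bias.

**Table 1:** Comparison with existing results on the effect of the sampling schedule.

| | Brutzkus et al. [4] | Zhai et al. [5] | Shumailov et al. [6] | **Ours** |
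|---|---|---|---|---|
| Model | Leaky ReLU, first layer trained | Linear or kernel regime | Deep NNs | Leaky ReLU, **both layers trained, any width** |
| Data | Linearly separable | Can be fitted | Benchmarks | **Separable or not** |
| Conclusion | Few updates in any order | Reweighting has little effect | Reordering can plant backdoors | **Exact criterion for reaching every target** |
| Evidence | Proof | Proof | Mainly experiments | Proof |

## 2 Related Work

**Path kernels and effective domains.** Domingos [3] and Chen et al. [1] represented gradient-trained models by kernels integrated along the training path. Chen et al. [2] later combined this representation with stability. These works bound or describe the outputs of training, whereas we identify which outputs occur. Liu et al. [7] showed experimentally that an adversarial initialization can lead SGD to bad global minima. Our initialization is random.

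**Order of examples.** Shumailov et al. [6] introduced data ordering attacks, which imitate a desired gradient with clean examples. Iterative machine teaching [8] similarly selects examples that point toward a target. Matching arbitrary directions requires at least as many examples as degrees of freedom, while we allow the width to grow with $n$ fixed. Recent studies examine order effects through second-order expansions and Lie brackets [9, 10, 11]. Our question concerns global reachability without reversed steps. In the opposite direction, Brutzkus et al. [4] bound the number of hinge loss updates on separable data, and Zhai et al. [5] limit the effect of reweighting in the kernel regime.

**Conservation laws and control theory.** The conserved quantities below are due to Du et al. [12]. Marcotte et al. [13] studied their completeness among laws valid for all datasets. Our proof borrows commutator constructions on Lie groups [14], the use of brackets to separate systems driven at different speeds [15], and the use of half-spaces to move points individually [16]. Its first step is a simple case of neuron alignment [17].

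## 3 Sampling Schedules and the Effective Domain

### 3.1 Preliminaries

Let $\mathcal S=\{z_i=(x_i,y_i)\}_{i=1}^n$, where $x_i\in\mathbb R^d$, $d\ge2$, and $y_i\in\{\pm1\}$. We make the following assumption throughout.

**Assumption 1.** The inputs are unit vectors, and no two are parallel.

Write $\bar x=(x,1)/\sqrt2$, so that each neuron has a bias. Fix $\alpha\in(0,1)$ and let $\sigma(t)=\max(t,\alpha t)$, with $\sigma'(0)=1$. The NN and its loss are

$$f(\theta,x)=\lambda\sum_{j=1}^m a_j\,\sigma(w_j\cdot\bar x),\qquad \ell(\theta,z)=\log\big(1+e^{-yf(\theta,x)}\big).$$

Here $\lambda>0$ is the output scale and $\theta_j=(a_j,w_j)$ is the $j$-th neuron. All weights are trained. We use the norm $\|\theta\|=\max_j\|\theta_j\|_2$.

A *schedule* is a sequence $i_0,\dots,i_{T-1}\in[n]$. For a constant step size $\eta$, SGD is

$$\theta^{t+1}=\theta^t-\eta\nabla\ell(\theta^t,z_{i_t}).$$

Stochastic gradient flow (SGF) instead follows $\dot\theta=-\eta\nabla\ell(\theta,z_{i_t})$ on $[t,t+1]$. With $\eta=1$, this is the dynamics of [1, Sec. 5] with batch size one.

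### 3.2 Separability and Conserved Quantities

**Definition 1 (Separability).** $\mathcal S$ is *separable* if some $v\ne0$ satisfies $y_i\,v\cdot\bar x_i\ge0$ for all $i$. It is *$\gamma$-inseparable* if $|x_i\cdot x_k|\le1-2\gamma$ for all $i\ne k$ and $\min_i y_i\,v\cdot\bar x_i\le-\gamma$ for every unit vector $v$.

By compactness, a set that is not separable is $\gamma$-inseparable for some $\gamma>0$. Four points on a circle with alternating labels are an example.

SGF conserves $c(\theta_j)=\|w_j\|^2-a_j^2$ [12]. If this number is negative, $a_j$ cannot change sign. SGF therefore stays in the following set.

**Definition 2 (Admissible weights).**

$$\mathcal M(\theta^0)=\big\{\theta:\ c(\theta_j)=c(\theta_j^0)\text{ for all }j,\ \text{ and }a_ja_j^0>0\text{ whenever }c(\theta_j^0)<0\big\}.$$

## 4 Stochastic Gradient Flow and SGD

### 4.1 A Dichotomy for the Effective Domain

**Theorem 1 (Dichotomy).** *Fix $\mathcal S$, a width $m$, and a scale $\lambda>0$. For almost every initialization $\theta^0$, the following hold.*

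*(a) Suppose $\mathcal S$ is not separable. For every $R,\epsilon>0$, there is $\eta_0>0$ with this property. For every $\eta\in(0,\eta_0]$ and every $\theta^*\in\mathcal M(\theta^0)$ with $\|\theta^*\|\le R$, some schedule gives $\|\theta^T-\theta^*\|\le\epsilon$. This holds for both SGF and SGD.*

*(b) Suppose $\mathcal S$ is separable. Then $\mathcal M(\theta^0)$ has a nonempty relatively open subset that SGF never enters, for any schedule and step size.*

The theorem has several notable features.

- **The criterion does not involve the width.** The same four examples control an NN with arbitrarily many parameters.
- **The labels may be clean.** They can come from a small teacher network, and the trained NN may be able to fit them perfectly.
- **The result is global.** The target need not be near the initialization, and it need not have small loss.

### 4.2 Proof Idea

A step on one example multiplies each neuron by a hyperbolic rotation. Its speed is $1$ or $\alpha$, according to the sign of the preactivation. The proof has four parts.

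1. **Gather.** Repeating a positive example aligns every neuron with that input or its negative. Each neuron then has the same slope on all examples, so there are only two groups.
2. **Move the groups.** Since $\mathcal S$ is not separable, the vectors $y_i\bar x_i$ positively span the space. Steps can now be reversed. The two groups have different speeds, so commutators move them independently.
3. **Move one neuron.** We place a group across the activation boundary of one example. A step on that example distinguishes the two sides. Two neighboring cuts isolate one neuron.
4. **Release.** We gather the target backward in time along a negative example, match the gathered state, and run that example forward.

## 5 Schedules of Polynomial Length

The schedules in Theorem 1 can be exponentially long, because the logistic gradient is small at large margins. At small output scale this cost disappears, and we can also prescribe how often each example is used.

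**Theorem 2 (One multiset, all targets).** *There is a constant $C$, depending only on $\alpha$, with the following property. Let $\mathcal S$ be $\gamma$-inseparable, $R\ge1$, and $\epsilon,\delta\in(0,1)$. Put $P=2mndR/(\gamma\epsilon\delta)$, and let $0<\lambda\le P^{-C}$ and $0<\eta\le1$. Initialize the weights as independent centered Gaussians with variances in $[1/R,R]$.*

*There are counts $N_1,\dots,N_n$, not depending on $\theta^0$, with*

$$T=\sum_iN_i\le\frac{P^C}{\eta\lambda},$$

*such that the following holds with probability at least $1-\delta$. For every $\theta^*\in\mathcal M(\theta^0)$ with $\|\theta^*\|\le R$, some schedule uses each example $i$ exactly $N_i$ times and gives $\|\theta^T-\theta^*\|\le\epsilon$, for both SGF and SGD. If $\sum_iy_i\bar x_i=0$, all counts can be taken equal.*

With $\lambda=P^{-C}$ and $\eta=1$, the length is at most $P^{2C}$. By homogeneity, this is the same as using output scale one, an initialization multiplied by $\sqrt\lambda$, and step size $\lambda$.

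Theorem 2 controls $f/\lambda$, and hence the classifier. Its outputs are small, so it does not make the logistic loss small. Theorem 1 covers targets of every scale.

## 6 Case Study & Use Case

In this section, $\mathcal S$ is not separable and $\theta^0$ is as in Theorem 1. For Corollaries 1 and 2, we also assume $|a_j^0|<\|w_j^0\|$ for all $j$. Under the fan-in initialization $a_j\sim N(0,1/m)$, $w_j\sim N(0,I/(d+1))$, this fails with probability $O_d(m^{-1/2})$.

### 6.1 Bounds That Cover Every Sampling Strategy

The representation in [1, Theorem 4] reads

$$\ell(\theta^T,z)=\ell(\theta^0,z)-\eta\sum_{t<T}\int_t^{t+1}\big\langle\nabla\ell(\theta(s),z),\nabla\ell(\theta(s),z_{i_t})\big\rangle\,ds.$$

It involves only $n$ training points. Once the schedule is free, this places no restriction on the predictor.

**Corollary 1 (The effective domain is the whole class).** *Every width-$m$ network $\theta^\circ$ computes the same function as some $\theta^*\in\mathcal M(\theta^0)$ with $\|\theta^*\|^2\le\|\theta^0\|^2+\|\theta^\circ\|^2$. Hence the predictors trained on $\mathcal S$, over all schedules and step sizes, are uniformly dense on the sphere in the class of width-$m$ networks. For any bounded continuous evaluation loss, the two classes have the same empirical Rademacher complexity on every sample.*

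This does not contradict the fixed-schedule bound of [1]. It shows that, for this architecture, enumerating all schedules of unrestricted length gives no advantage over uniform convergence on the full class.

### 6.2 Data Ordering Attacks

**Corollary 2 (Same data, opposite generalization).** *Suppose the input distribution has no atoms, and the labels are the signs of a width-$k$ network that is nonzero almost surely and on $\mathcal S$. Let $m\ge k+2n$ and $\epsilon>0$. For every sufficiently small $\eta$, there are two schedules with training loss at most $\epsilon$. One has test error at most $\epsilon$, and the other has test error at least $1-\epsilon$.*

### 6.3 Implicit Bias

Arguments that hold for every order, such as the perceptron analysis, use a quantity that changes monotonically during training. Without separability, only conserved quantities have this property.

**Corollary 3 (No order-independent potential).** *If a continuous function of the weights is nonincreasing along the gradient flow of each training example, then it is constant on $\mathcal M(\theta^0)$.*

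## 7 Conclusion and Future Work

For two-layer leaky ReLU NNs, linear separability is the only obstacle to complete control by the sampling schedule. Beyond it, an explanation of why a wide NN generalizes must use some property of the schedule, such as its randomness or its length.

Several questions remain open. Our schedules depend on the initialization and need not visit each example once per epoch. The polynomial in Theorem 2 has a large degree, which grows as $\alpha\to0$. We do not treat plain ReLU, smooth activations, or deeper NNs.

# Appendices

## A Notation and Basic Estimates

Except in the proof of Theorem 1(b), $\mathcal S$ is $\gamma$-inseparable. Let $D=d+1\ge3$, and let $P\ge2$ bound $m,n,d,R,1/\gamma,1/\epsilon$. We write $\mathrm{poly}$ for a bound $P^{C'}$, where $C'$ depends only on $\alpha$ and may change between occurrences. All weight vectors in the lemmas have norm at most $\mathrm{poly}$.

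We use four properties of the data.

- **(D1)** $\bar x_i\cdot\bar x_k\ge\gamma$ for all $i,k$.
- **(D2)** The unit vector $u_k=(-x_k,1)/\sqrt2$ satisfies $u_k\cdot\bar x_k=0$ and $u_k\cdot\bar x_i\ge\gamma$ for $i\ne k$.
- **(D3)** Every unit vector equals $\sum_it_iy_i\bar x_i$ for some $t_i\ge0$ with $\sum_it_i\le1/\gamma$.
- **(D4)** Each label occurs at least twice.

The first two follow from $|x_i\cdot x_k|\le1-2\gamma$. For (D3), the convex hull of the $y_i\bar x_i$ has support function at least $\gamma$, so it contains the ball of radius $\gamma$. If (D4) failed, some $\pm u_k$ would separate the data. We number the examples so that $y_1=+1$ and $y_2=-1$.

### A.1 Moves and Programs

Let $G$ be the identity component of the group of linear maps preserving $c(a,w)=\|w\|^2-a^2$. For $g\in G$, the operator norms of $g$ and $g^{-1}$ are equal. Rotations of $w$ belong to $G$.

Define $B_u(a,w)=(u\cdot w,\,au)$. For orthonormal $u,u'$, the bracket $\Omega_{uu'}=[B_u,B_{u'}]$ generates the rotations of their plane, and direct computation gives

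$$[B_u,\Omega_{uu'}]=B_{u'}.\tag{1}$$

As $u,u'$ range over an orthonormal basis, the $B_u$ and $\Omega_{uu'}$ span the Lie algebra $\mathfrak g$ of $G$. We abbreviate $B_{\bar x_i}$ to $B_i$.

The *move* $(i,t)$, for $t\ge0$, is the time-$t$ flow of

$$\dot\theta_j=\sigma'(w_j\cdot\bar x_i)\,y_iB_i\theta_j,\qquad j\in[m].\tag{2}$$

A *program* is a finite sequence of moves. Its *cost* is the number of moves plus their total duration. Its *drift* is the sum of $t\,y_i\bar x_i$ over its moves.

A *step of size $h$* on example $i$ is either the move $(i,h)$ or one Euler step of size $h$ for (2). An SGD iteration is a step of size

$$\frac{\eta\lambda}{1+\exp(y_if(\theta,x_i))}.\tag{3}$$

An SGF interval is a step whose size is the average of (3) over the interval. In both cases the size is common to all neurons.

An *$h$-execution* of a program replaces each move $(i,t)$ by steps on example $i$ that have size at most $h$ and total size within $h$ of $t$.

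### A.2 Long Moves

For a neuron $(a,w)$ and an example $i$, put $p=y_ia+w\cdot\bar x_i$ and $q=y_ia-w\cdot\bar x_i$. We call $(i,t)$ a *long move* if $t=O(\log P)$ and every neuron starts with $|p|\ge1/\mathrm{poly}$.

**Lemma 1.** *A long move multiplies $p$ by $e^{\varphi}$ and $q$ by $e^{-\varphi}$, where $\varphi\in[\alpha t,t]$ depends on the neuron. It fixes the part of $w$ orthogonal to $\bar x_i$. For $h\le1/\mathrm{poly}$, an $h$-execution with initial error at most $h$ stays bounded by $\mathrm{poly}$ and has final error at most $\mathrm{poly}\cdot h$.*

*Proof.* Equation (2) gives $\dot p=\kappa p$ and $\dot q=-\kappa q$, where $\kappa=\sigma'(p-q)$. The slope equals $\sigma'(-p)$ while $q/p>1$ and $\sigma'(p)$ while $q/p<1$. It therefore switches at most once. In terms of the initial values,

$$t_0=\frac{\log\max(1,q/p)}{2\sigma'(-p)},\qquad \varphi=\sigma'(-p)\min(t,t_0)+\sigma'(p)(t-t_0)_+.$$

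These formulas are $\mathrm{poly}$-Lipschitz within distance $1/\mathrm{poly}$ of the starting point.

An Euler step of size $h'\le h$ multiplies $p$ and $q$ by $1+\kappa h'$ and $1-\kappa h'$. The slope again switches at most once. Up to the end of the move, the switching time changes by $O((1+t)h)$. Hence the logarithms of both multipliers change by $O((1+t)h)$. Since $e^t\le\mathrm{poly}$, the claim follows. ∎

The same formulas, with $p$ and $q$ exchanged, solve (2) backward in time.

### A.3 Safe Programs

**Lemma 2.** *Suppose every product of consecutive matrices among $A_1,\dots,A_N$ has norm at most $K\ge1$. If $\sum_r\|A_r'-A_r\|\le\zeta\le1/K$, then corresponding partial products differ by at most $2K^2\zeta$.*

*Proof.* Expand in the differences $A_r'-A_r$. A term with $k$ differences has norm at most $K^{k+1}$ times the product of their norms. The sum over $k\ge1$ is at most $K(e^{K\zeta}-1)\le2K^2\zeta$. ∎

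If no slope changes during a move, it multiplies each neuron by a matrix in $G$. A program is *$K$-safe at $\theta$* if:

- throughout each move $(i,t)$, every neuron has $|w_j\cdot\bar x_i|\ge1/K$;
- the accumulated matrix of each neuron always has norm at most $K$.

A $\mathrm{poly}$-safe program remains $\mathrm{poly}$-safe, with the same matrices, at all starting points within $1/\mathrm{poly}$ of $\theta$.

**Lemma 3.** *Consider a $\mathrm{poly}$-safe program of cost $\mathrm{poly}$. For $h\le1/\mathrm{poly}$, every $h$-execution with initial error at most $h$ stays within $\mathrm{poly}\cdot h$ of the exact trajectory.*

*Proof.* Split each move in proportion to its steps. A move receiving no step is compared with the identity. As long as the slopes agree, the exact and executed matrices for a move of duration $t$ differ in total by $O((1+t)h)$. Lemma 2 bounds the accumulated error by $\mathrm{poly}\cdot h$. This is below the safety margin, so the slopes continue to agree by induction. ∎

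**Definition 3.** A tuple $M\in G^m$ is *realizable at $\theta$* if, for every $\zeta\in(0,1)$, there is a program that is $\mathrm{poly}$-safe at $\theta$, has cost $(P/\zeta)^{O(1)}$, and has final matrices within $\zeta$ of $M$. The safety bound must not depend on $\zeta$.

Realizability persists within distance $1/\mathrm{poly}$ of $\theta$.

**Lemma 4.** *Suppose that, for every $\zeta\le1/\mathrm{poly}$, $M$ is within $\zeta$ of a product $A^N\cdots A^1$ with $N\le(P/\zeta)^{O(1)}$. Suppose the partial products are bounded by $\mathrm{poly}$, and each $A^r$ is realizable at $A^{r-1}\cdots A^1\theta$ with uniform bounds. Then $M$ is realizable at $\theta$.*

*Proof.* Realize each factor to accuracy $\zeta/(N\,\mathrm{poly})$. By Lemma 2 and induction, each program starts close enough to its intended starting point to be safe. The final error is at most $2\zeta$. ∎

## B Complete Proofs for Moving the Neurons

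Fix signs $s_j\in\{\pm1\}$, which divide the neurons into two *groups*, and put $\tilde\theta_j=s_j\theta_j$. Call $(a,w)$ *inside* if $w\cdot\bar x_i\ge1/\mathrm{poly}$ for all $i$. When every $\tilde\theta_j$ is inside, the positive group has slope $1$ on all examples and the negative group has slope $\alpha$.

### B.1 Moving the Two Groups

A path $[0,1]\to G$ is *tame* if it starts at $I$, has boundedly many $C^2$ pieces, and is bounded by $\mathrm{poly}$ together with its first two derivatives.

**Lemma 5.** *Let $g_+,g_-$ be tame paths such that $g_{s_j}(r)\tilde\theta_j$ is inside for all $j,r$. Then $(g_{s_j}(1))_j$ is realizable at $\theta$. The program can also be given drift within $\zeta$ of any prescribed $\Delta$ with $\|\Delta\|\le\mathrm{poly}$.*

*Proof.* Work in $G\times G\times\mathbb R^D$, viewed as a matrix group. The last factor records the drift. While all neurons are inside, the move $(i,t)$ acts as $\exp(tX_{y_i\bar x_i})$, where

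$$X_u=(B_u,\alpha B_u,u).$$

For orthonormal $u,u'$, successive brackets of $X_{u'}$ with $X_u$ are, by (1),

$$(\Omega_{uu'},\alpha^2\Omega_{uu'},0),\quad(B_{u'},\alpha^3B_{u'},0),\quad(\Omega_{uu'},\alpha^4\Omega_{uu'},0),\quad(B_{u'},\alpha^5B_{u'},0).$$

Since $0<\alpha<1$, brackets of length at most five span the whole Lie algebra. Each standard basis element has coefficients bounded in terms of $\alpha$.

A bracket $Y$ of length $k\le5$ is generated by an iterated group commutator of factors $\exp(\pm tX_u)$, with value $I+t^kY+O(t^{k+1})$. This follows inductively from

$$VWV^{-1}W^{-1}=I+[V-I,W-I]V^{-1}W^{-1}.$$

Changing the sign of one generator gives $-Y$.

Divide the path $(g_+(r),g_-(r),r\Delta)$ into $O(1/\tau)$ smooth increments of length at most $\tau$. Expand the first-order term of each increment in brackets, and multiply the corresponding commutators. This approximates the increment with error $\mathrm{poly}\cdot\tau^{6/5}$, using factors of total duration $\mathrm{poly}\cdot\tau^{1/5}$.

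It remains to replace these factors by moves. By (D3), $\pm X_u=\sum_it_iX_{y_i\bar x_i}$ with $t_i\ge0$. Cycling $N$ times through the moves $(i,tt_i/N)$ approximates $\exp(\pm tX_u)$ within $\mathrm{poly}/N$. Take $N=\lceil\tau^{-2}\rceil$.

By Lemma 2, the resulting program stays within $\mathrm{poly}\cdot\tau^{1/5}$ of the prescribed path. Taking $\tau=(\zeta/\mathrm{poly})^5$ keeps all neurons inside and gives the required accuracy and cost. ∎

### B.2 Cutting a Group

Write a vector as $(a,z\bar x_1+w^\perp)$ with $w^\perp\perp\bar x_1$. Put $p=a+z$ and $q=a-z$, so that $c=\|w^\perp\|^2-pq$. When $p>0$, define

$$\xi=w^\perp/p\in\bar x_1^\perp.$$

The triple $(p,\xi,c)$ determines the vector. The matrix $\exp(tB_1)$ sends $(p,\xi)$ to $(e^tp,e^{-t}\xi)$. For $b\perp\bar x_1$, the map

$$E_b:(p,q,w^\perp)\mapsto\big(p,\ q+2b\cdot w^\perp+\|b\|^2p,\ w^\perp+pb\big)$$

belongs to $G$ and translates $\xi$ by $b$.

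Let $\omega=\alpha\gamma/1000$. We call $\theta$ *gathered* if the coordinates of the $\tilde\theta_j$ satisfy

$$\frac1{\mathrm{poly}}\le p_j\le\mathrm{poly},\qquad \|\xi_j\|\le\omega,\qquad \frac{\sqrt{|c_j|}}{p_j}\le\omega,\qquad \|\xi_j-\xi_l\|\ge\frac1{\mathrm{poly}}\quad(j\ne l).$$

Since $q/p=\|\xi\|^2-c/p^2$, a gathered neuron satisfies

$$\Big\|\frac2{p_j}E_b\tilde\theta_j-(1,\bar x_1)\Big\|\le7\omega\qquad\text{whenever }\|b\|\le2\omega.\tag{4}$$

In particular, it is inside by (D1).

We need one more estimate. Let $t\ge0$, and let $u$ satisfy $u\cdot\bar x_i\ge0$ for all $i$. The $w$-part of $\exp(tB_l)(1,u)$ is $u+(\sinh t+(\cosh t-1)u\cdot\bar x_l)\bar x_l$. By (D1), it satisfies

$$w\cdot\bar x_i\ge u\cdot\bar x_i+\gamma t\qquad\text{for all }i.\tag{5}$$

**Lemma 6.** *Let $\theta$ be gathered, let $b\perp\bar x_1$ be a unit vector, and let $|\beta|\le2\omega$. Suppose $|b\cdot\xi_j-\beta|\ge1/\mathrm{poly}$ throughout one group. Let $J$ consist of its members with $b\cdot\xi_j<\beta$.*

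*There is $\rho=1/\mathrm{poly}$ with the following property. Let $U$ be a product of at most three matrices $\exp(\rho B_u)$ with $\|u\|=1$, let $g=UE_{-\beta b}$, and let $|\tau|\le\rho$. Then the tuple equal to $g^{-1}\exp(\tau B_b)g$ on $J$, and to $I$ elsewhere, is realizable at $\theta$.*

*Proof.* Let $\kappa$ be the slope of the chosen group and $\kappa'$ the slope of the other. Choose $k\in\{1,2\}$ so that

$$t=\frac{\tau}{(\kappa'-\kappa)y_k}\ge0.$$

By (D4), there are examples $i_+,i_-\ne k$ with labels $+1,-1$.

Choose a rotation $Q$ with $Q\bar x_1=u_k$ and $Qb=\bar x_k$. It has a tame path $Q(r)$ along which $Q(r)\bar x_1$ stays on the arc from $\bar x_1$ to $u_k$: first rotate within $\bar x_1^\perp$, which has dimension at least two, and then rotate along the arc. By (D1) and (D2), every point of this arc has nonnegative inner product with every $\bar x_i$.

Perform five operations.

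1. Using Lemma 5, apply $\exp(\kappa B_{i_-})Qg$ to the chosen group and $\exp(\kappa'B_{i_-})$ to the other.
2. Make the move $(i_-,1)$. The accumulated matrices become $Qg$ and $I$.
3. Make the move $(k,t)$.
4. Make the move $(i_+,1)$.
5. Using Lemma 5, apply the inverse of $\exp(\kappa B_{i_+})\exp(\kappa ty_kB_k)Qg$ to the chosen group, and undo the accumulated matrix of the other.

We check safety when $U=I$ and $t=0$. All margins below are at least $1/\mathrm{poly}$, so they survive for sufficiently small $\rho=1/\mathrm{poly}$.

For operation 1, write $E=E_{-\beta b}$ and follow, in turn, the paths

$$E_{-r\beta b},\qquad \exp(r\kappa B_{i_-})E,\qquad \exp(\kappa B_{i_-})Q(r)E.$$

The first stays inside by (4). For the other two, replace $2E\tilde\theta_j/p_j$ by $(1,\bar x_1)$. Then (D1) and (5) give preactivations at least $\alpha\gamma$. By (4), the replacement changes them by at most $21\omega<\alpha\gamma/2$. The other group stays inside for the same reason. Operation 5 reverses paths of the same form.

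In operations 2 and 4, the example in use differs from $k$. Equations (4) and (5), with $u=u_k$ for the chosen group and $u=\bar x_1$ for the other, show that all signed preactivations on that example are at least $1/\mathrm{poly}$. Both groups keep their slopes.

In operation 3, a member of the chosen group has signed preactivation $p_j(b\cdot\xi_j-\beta)$. The members of $J$ therefore have slope $\kappa'$, and its remaining members have slope $\kappa$. The other group is inside.

Every neuron outside $J$ ends with matrix $I$. On $J$, the final matrix is

$$g^{-1}Q^{-1}\exp\big((\kappa'-\kappa)ty_kB_k\big)Qg=g^{-1}\exp(\tau B_b)g.$$

Lemma 4 completes the proof. ∎

### B.3 Moving Every Neuron Independently

**Lemma 7.** *Let $\theta,\theta'$ be gathered, with the same signs $s_j$ and the same values $c_j$. Some tuple realizable at $\theta$ maps $\theta$ to $\theta'$.*

*Proof.* **Step 1: any generator on a cut.** For a unit vector $u$, the map $Y\mapsto[B_u,Y]$ annihilates $B_u$ and the rotations of $u^\perp$. By (1), it exchanges $B_{u'}$ and $\Omega_{uu'}$ for $u'\perp u$. It therefore equals its own cube, and

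$$e^{\rho B_u}Ye^{-\rho B_u}-e^{-\rho B_u}Ye^{\rho B_u}=2\sinh\rho\,[B_u,Y].\tag{6}$$

Extend $b$ to an orthonormal basis. Starting from $B_b$, one such bracket gives $\Omega_{ub}$, a second gives $-B_u$, and a third gives $\pm\Omega_{u'u}$.

Let $Z\in\mathfrak g$ have norm at most $\mathrm{poly}$. Expand $EZE^{-1}$ in this basis and apply (6). This expresses $Z$ as a linear combination of $\mathrm{poly}$ generators $g^{-1}B_bg$ from Lemma 6, with coefficients bounded by $\mathrm{poly}$. Thus, for $\tau\le1/\mathrm{poly}$, a product of tuples from Lemma 6 equals $I+\tau Z+O(\mathrm{poly}\cdot\tau^2)$ on $J$ and $I$ elsewhere. Its partial products are within $\mathrm{poly}\cdot\tau$ of the identity.

**Step 2: one neuron.** Fix $j$. With positive probability, a random unit vector $b\perp\bar x_1$ satisfies $|b\cdot(\xi_l-\xi_j)|\ge1/\mathrm{poly}$ for all $l\ne j$. Fix such a vector. Thresholds just above and just below $b\cdot\xi_j$ give two admissible cuts that differ exactly in $j$. Apply Step 1 with $Z$ on the larger cut and $-Z$ on the smaller. Up to error $\mathrm{poly}\cdot\tau^2$, the result is $I+\tau Z$ on neuron $j$ and $I$ elsewhere.

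**Step 3: a path without collisions.** Choose intermediate positions $\xi_j''$ independently and uniformly in the ball of radius $\omega$ in $\bar x_1^\perp$. This space has dimension at least two. Hence, with positive probability, each $\xi_j''-\xi_l''$ spans a parallelogram of area at least $1/\mathrm{poly}$ with each of $\xi_j-\xi_l$ and $\xi_j'-\xi_l'$. The straight segments from $\xi$ to $\xi''$ to $\xi'$ then keep all pairs $1/\mathrm{poly}$ apart.

Interpolate $\log p_j$ linearly at the same time. All intermediate configurations are gathered. They are obtained from $\theta$ by the tame paths

$$M_j(r)=E_{\xi_j(r)}\exp\Big(\log\frac{p_j(r)}{p_j(0)}\,B_1\Big)E_{-\xi_j(0)}.$$

Divide these paths into increments of length $\tau$, with a division point at the corner. Each increment is $I+\tau Z_j+O(\mathrm{poly}\cdot\tau^2)$ with $Z_j\in\mathfrak g$. Approximate it by applying Step 2 to each neuron.

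By Lemma 2, the partial products stay within $\mathrm{poly}\cdot\tau$ of $M(r)$. For $\tau\le\zeta/\mathrm{poly}$, every factor is therefore realizable where it is used, and the product is within $\zeta$ of $M(1)$. Lemma 4 applies. ∎

## C Complete Proofs for the Main Theorems

### C.1 Regular Weights

Let $\Pi_k$ be the projection onto $\bar x_k^\perp$. Call $\theta$ *$K$-regular* if $\|\theta\|\le K$ and, for $k\in\{1,2\}$, all $j$, and all $l\ne j$, the numbers

$$|c(\theta_j)|,\qquad |a_j\pm w_j\cdot\bar x_k|,\qquad \operatorname{area}(\Pi_kw_j,\Pi_kw_l)$$

are at least $1/K$.

**Lemma 8.** *Almost every $\theta$ is $K$-regular for some $K$. The initialization in Theorem 2 is $\mathrm{poly}$-regular with probability at least $1-\delta$. If all $|c(\theta_j)|\ge1/\mathrm{poly}$, then $\mathcal M(\theta)$ contains a $(P/\zeta)^{O(1)}$-regular point within $\zeta$ of $\theta$, for every $\zeta\in(0,1)$.*

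*Proof.* Each listed number is at least the absolute value of a nonzero polynomial $F$ of degree at most two. For the area, use a $2\times2$ minor. In suitable orthonormal coordinates, $F$ has a top-degree coefficient $\pm1$. This proves the first claim.

The Carbery–Wright inequality [18] states that a nonzero polynomial of degree at most two in Gaussian variables satisfies

$$\Pr\big(|F|\le t(\mathbb EF^2)^{1/2}\big)\le C_0\sqrt t,$$

with an absolute constant $C_0$. If the covariance is at least $s^2I$, where $s\le1$, then $\mathbb EF^2\ge s^4$ for our polynomials, whatever the mean. A union bound and a Gaussian tail bound prove the second claim.

For the third, add Gaussian noise of scale $s=\zeta/\mathrm{poly}$ to $\theta$. With positive probability, the result is $(P/\zeta)^{O(1)}$-regular and within $\zeta/\mathrm{poly}$ of $\theta$. Multiply each neuron by a positive factor to restore $c(\theta_j)$. These factors are $1+O(\zeta/\mathrm{poly})$, so closeness, regularity, and the required signs are preserved. ∎

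### C.2 The Steering Program

By (D3), there is $\pi\in\mathbb R^n$ with $1\le\pi_i\le\mathrm{poly}$ and $\sum_i\pi_iy_i\bar x_i=0$. If $\sum_iy_i\bar x_i=0$, take all $\pi_i=1$.

**Proposition 1.** *Let $\theta^0$ be $\mathrm{poly}$-regular, and let $\theta^*\in\mathcal M(\theta^0)$ satisfy $\|\theta^*\|\le R$. There is a program of cost $\mathrm{poly}$ such that every $h$-execution from $\theta^0$ with $h\le1/\mathrm{poly}$ stays bounded by $\mathrm{poly}$ and ends within $\epsilon$ of $\theta^*$. Its total duration on example $i$ is exactly $H\pi_i$, where $H$ is a fixed power of $P$.*

*Proof.* By Lemma 8, we may assume that $\theta^*$ is $\mathrm{poly}$-regular, at the price of an error $\epsilon/4$. Put $p^{(k)}(a,w)=a+w\cdot\bar x_k$.

**Step 1: matching signs.** Suppose first that

$$\operatorname{sign}p^{(1)}(\theta_j^0)=\operatorname{sign}p^{(2)}(\theta_j^*)=:s_j\qquad\text{for all }j.\tag{7}$$

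Make a long move $(1,L)$, where $L$ is a sufficiently large constant multiple of $\log P$. By Lemma 1, each $s_jp^{(1)}$ grows by a factor between $e^{\alpha L}$ and $e^L$, while $c_j$ and $\Pi_1w_j$ remain fixed. The area condition keeps the $\xi_j$ at distance $1/\mathrm{poly}$ from each other. The result $\theta^A$ is gathered.

Similarly, run the move $(2,L)$ backward from $\theta^*$, obtaining $\theta^B$. Since $y_2=-1$, this expands $p^{(2)}$. Let $Q_0$ rotate $\bar x_1$ to $\bar x_2$ along the shorter arc. Then $Q_0^{-1}\theta^B$ is gathered with the same signs.

Lemma 7 takes $\theta^A$ to $Q_0^{-1}\theta^B$. Lemma 5 then applies $Q_0$. Its path stays inside by (4), since all points of the arc have inner product at least $\gamma$ with every $\bar x_i$. Finally, $(2,L)$ takes $\theta^B$ to $\theta^*$. This is a long move, because $|a_j^*-w_j^*\cdot\bar x_2|\ge1/\mathrm{poly}$ and $e^L\le\mathrm{poly}$.

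**Step 2: arbitrary signs.** We construct an intermediate point $\theta^{\rm mid}\in\mathcal M(\theta^0)$ with

$$\operatorname{sign}p^{(2)}(\theta_j^{\rm mid})=\operatorname{sign}p^{(1)}(\theta_j^0),\qquad \operatorname{sign}p^{(1)}(\theta_j^{\rm mid})=\operatorname{sign}p^{(2)}(\theta_j^*).$$

If $c_j<0$, all these signs equal $\operatorname{sign}a_j^0$, so take $\theta_j^{\rm mid}=\theta_j^0$. If $c_j>0$, take $a_j=0$ and $w_j$ of norm $\sqrt{c_j}$ in one of the four directions $\pm\bar x_1\pm\bar x_2$. These give all four sign patterns, with margin $1/\mathrm{poly}$.

Perturb $\theta^{\rm mid}$ by Lemma 8 to make it regular, and apply Step 1 twice. There are boundedly many stages. Each is locally $\mathrm{poly}$-Lipschitz, independently of the accuracy used in Definition 3. Accuracy $1/\mathrm{poly}$ therefore gives a program of cost $\mathrm{poly}$ with final error at most $\epsilon/4$.

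**Step 3: fixing the durations.** Insert two programs at $\theta^A$. First, use Lemma 5 with constant paths to cancel the total drift up to an error $\zeta$. Let $t_i$ be the resulting total duration on example $i$. Then $\|\sum_it_iy_i\bar x_i\|\le\zeta$.

For $\zeta=1/\mathrm{poly}$, a fixed power $H$ of $P$ bounds all $t_i$, uniformly in $\theta^0$ and $\theta^*$. Next, cycle $N$ times through the moves $(i,(H\pi_i-t_i)/N)$. Their total drift has norm at most $\zeta$. Each cycle is $I+O(\zeta/N+\mathrm{poly}/N^2)$, so their product is $I+O(\zeta+\mathrm{poly}/N)$.

Choose $\zeta$ small and then $N$ large, both polynomially. The inserted programs are safe, and they change the final point by at most $\epsilon/4$. The durations are now exactly $H\pi_i$.

**Step 4: execution.** The complete program consists of four long moves and boundedly many safe programs of cost $\mathrm{poly}$. By Lemmas 1 and 3, an $h$-execution stays bounded by $\mathrm{poly}$ and adds error at most $\mathrm{poly}\cdot h$. This is at most $\epsilon/4$ for $h\le1/\mathrm{poly}$. ∎

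### C.3 Proof of Theorem 1

**(a)** By Lemma 8, almost every $\theta^0$ is $P$-regular once $P$ is large enough. Take the program from Proposition 1. For each move $(i,t)$, repeat example $i$ until the step sizes (3) sum to at least $t$.

Each size is at most $\eta\lambda$, so this is an $\eta\lambda$-execution. For small $\eta$, the weights stay bounded. The sizes are then bounded below by $\tfrac12\eta\lambda\exp(-\lambda\,\mathrm{poly})$, so the schedule is finite. It ends within $\epsilon$ of $\theta^*$.

**(b)** Let $v$ be a unit separator, and consider the first neuron. We claim that SGF never enters

$$\mathcal U=\big\{|v\cdot w_1|>\|w_1^0\|,\quad a_1\,(v\cdot w_1)<0\big\}.$$

This set is open. It meets $\mathcal M(\theta^0)$, as one sees by taking $w_1$ to be a large multiple of $v$ with the appropriate sign.

Suppose the trajectory lies in $\mathcal U$ at time $t$. Let $t_0<t$ be the last time at which $|v\cdot w_1|=\|w_1^0\|$. On $(t_0,t]$, conservation gives $a_1^2>(a_1^0)^2\ge0$. Hence $a_1(v\cdot w_1)$ is negative throughout this interval. By (2) and separability,

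$$\frac{d}{dt}(v\cdot w_1)^2=2a_1(v\cdot w_1)\times(\text{a nonnegative factor})\le0.$$

This contradicts the increase of $|v\cdot w_1|$ between $t_0$ and $t$. ∎

### C.4 Proof of Theorem 2

By Lemma 8, $\theta^0$ is $\mathrm{poly}$-regular with probability at least $1-\delta$. On this event, Proposition 1 applies to all targets at once.

Put $h_0=\eta\lambda/2$. If a move raises the cumulative duration on example $i$ from $t$ to $t'$, give it $\lfloor t'/h_0\rfloor-\lfloor t/h_0\rfloor$ steps. The counts telescope to

$$N_i=\lfloor H\pi_i/h_0\rfloor.$$

They do not depend on the initialization or the target. Their sum is at most $\mathrm{poly}/(\eta\lambda)$, and they are equal when all $\pi_i=1$.

While the weights are bounded by $\mathrm{poly}$, we have $|f|\le\lambda\,\mathrm{poly}$. Each step size (3) is then $h_0(1+O(\lambda\,\mathrm{poly}))$. Up to the first violation of this bound, the run is therefore an initial segment of a $(\lambda\,\mathrm{poly})$-execution. For $\lambda\le P^{-C}$ with $C$ large, Proposition 1 rules out such a violation and gives the required accuracy. ∎

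## D Complete Proofs for Case Study

**The initialization condition.** We have $\Pr(\|w_j\|\le t)=O_d(t^{d+1})$. Integrating over $a_j$ gives $\Pr(|a_j|\ge\|w_j\|)=O_d(m^{-(d+1)/2})$. A union bound and $d\ge2$ give the estimate in Sec. 6.

**Proof of Corollary 1.** Let $(a,w)$ be a neuron of $\theta^\circ$, and let $c=c(\theta_j^0)>0$. If $a\ne0$ and $w\ne0$, choose $r>0$ with $r^2\|w\|^2-a^2/r^2=c$. The neuron $(a/r,rw)$ computes the same function. Its squared norm is

$$\sqrt{c^2+4a^2\|w\|^2}\le c+a^2+\|w\|^2.$$

If $a=0$ or $w=0$, use $(0,w')$ with $\|w'\|^2=c$. This gives $\theta^*$. Density follows from Theorem 1(a) and continuity of $f$. Taking a closure does not change the supremum defining empirical Rademacher complexity. ∎

**Proof of Corollary 2.** Let $f^\circ$ be the teacher. For the first schedule, target a large multiple of $f^\circ$. For the second, target a large multiple of

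$$-f^\circ(x)+A\sum_{i=1}^ny_i\,(x\cdot x_i-1+r)_+.$$

Since $(t)_+=(\sigma(t)+\alpha\sigma(-t))/(1-\alpha^2)$, this function needs at most $k+2n$ neurons.

The input distribution has no atoms. We can thus choose $r>0$ so that the caps $\{x\cdot x_i>1-r\}$ are disjoint and have total probability at most $\epsilon/2$. For large $A$, the second target classifies every training example correctly, and almost every point outside the caps incorrectly.

Both targets have training loss below $\epsilon/2$ after scaling. A sufficiently accurate uniform approximation raises this loss by at most $\epsilon/2$, and changes signs on a set of probability at most $\epsilon/2$. Corollary 1 and Theorem 1(a) supply the schedules. ∎

**Proof of Corollary 3.** Let $\Psi$ be the function. By Lemma 8, regular points are dense in $\mathcal M(\theta^0)$. The proof of Theorem 1(a) applies to every regular starting point $\theta$. By continuity, $\Psi(\theta')\le\Psi(\theta)$ for all $\theta'\in\mathcal M(\theta^0)$. Density extends this inequality to all $\theta\in\mathcal M(\theta^0)$, so $\Psi$ is constant there. ∎
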